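# The Exact Accuracy–Privacy Exponent of Linear Gaussian Coded Computing When the Outcome Is Released

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analog Lagrange coded computing (ALCC) evaluates a degree-$D$ polynomial on $N$ workers, any $t$ of which may collude. With relative rounding error $\delta$ at the workers, it attains leakage $\eta$ with error $O(\delta\eta^{-D})$. This guarantee covers only the shares. We determine how much of it can be kept when the colluding workers also see the outcome, which carries the rounding errors of all the other workers.

We consider schemes with a public linear encoder, Gaussian noise, an exact linear decoder, and arbitrary randomized processing of the decoded value. Rounding errors are worst case within the tolerance $\delta$, and there are no stragglers. For $N>Dt$, small $\eta$, and every polynomial satisfying a mild non-injectivity condition, the optimal error is $\Theta(\min\{1,\delta\eta^{-D-1/M}\})$, with constants depending on the polynomial, $N$ and $t$. Here $M$ is the optimal makespan of $N-Dt$ jobs of generalized Fibonacci lengths on $D$ machines, and it grows exponentially in $N$ for fixed $D,t$. The optimal scheme uses exponentially many shares, but a cascade of Lagrange codes with one share per worker also makes the excess over $D$ exponentially small. ALCC itself, with fixed interpolation points, has exponent $D+1$.

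**Index Terms:** Coded computing, analog secret sharing, rounding errors, noise flooding.

## I. Introduction

In Lagrange coded computing [2], a master node sends encoded data to workers, each worker applies a polynomial $f$ to its share, and the master interpolates the results. Soleymani, Mahdavifar and Avestimehr [1] carried this protocol from finite fields to floating-point arithmetic. Their scheme, ALCC, masks the data with Gaussian noise of scale $\sigma$. The distinguishing security (DS) metric of any $t$ shares is then $O(1/\sigma)$, and the error is $O(\delta\sigma^D)$ [1, Theorem 4 and Section IV]. Each bit of privacy therefore costs $D$ bits of precision.

The outcome of a computation seldom stays with the master. A Gram matrix may be published, and a gradient returns to the workers as the next iterate. Over a finite field the decoded value is exactly $f(x)$, so releasing it reveals nothing else. In the analog domain it is $f(x)$ plus a sum of rounding errors, and each error is a function of a share that the coalition was not supposed to see. The master can cover these errors with fresh noise, a step known as *flooding*, but this costs accuracy. This paper determines the smallest possible cost.

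### A. Our contribution

We study a class of linear Gaussian schemes, defined in Section II, that contains ALCC with any choice of interpolation points, encoding basis and noise covariance. A worker may receive any number of shares. Its rounding error may be any function of its own shares with relative size at most $\delta$.

Define

$$
\varphi_{j+1}=1+\sum_{1\le i\le j-Dt}\varphi_i\qquad(j\ge0), \tag{1}
$$

so that $\varphi_1=\dots=\varphi_{Dt+1}=1$ and the sequence is nondecreasing. For $D=t=1$ these are the Fibonacci numbers. Write $\varphi(A)=\sum_{i\in A}\varphi_i$, and for $N>Dt$ let

$$
M=\min_{A_1\sqcup\dots\sqcup A_D=[N-Dt]}\ \max_{l\in[D]}\ \varphi(A_l), \tag{2}
$$

where parts may be empty. Our results are as follows.

1. **The optimal exponent in this class is exactly $D+1/M$** (Theorems 6 and 7). The lower bound needs $f$ to be *lossy*, a condition met by every nonconstant scalar polynomial in at least two variables and by the Gram matrix computed in [1]. The matching scheme works for every $f$ and uses $2^{O(ND)}$ shares.
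2. **One share per worker gives much of this gain** (Theorem 8 and Corollary 9). For a single input, a cascade of Lagrange codes is optimal when $N\le2Dt+1$. Its excess exponent also has the optimal order as $t\to\infty$ with $D$ and $N/(Dt)>1$ fixed.
3. **ALCC with fixed points has exponent $D+1$** for lossy $f$ (Corollary 10). For the squared norm, the leakage already occurs with honest round-to-nearest arithmetic and a long enough significand. In that setting, releasing the decoded value unchanged leaks a constant that does not decrease with $\sigma$ (Theorem 11).

The main tool is a formula for the leakage of an arbitrary scheme in the class. Two features of the optimal construction follow from it. Workers beyond the recovery threshold improve the exponent, and they do so most when their rounding errors enter the outcome at very different scales.

### B. Related work

The trade-off between masking noise and numerical error is studied in [1], [3]–[5]. Recently, Sharma, Borah and Harshan [6] optimized the encoding basis of ALCC, and their encoders belong to our class. Cadambe et al. [7] and Hu and Cadambe [8] use noise at several scales for differentially private multiplication with $N\le Dt$. To our knowledge, none of these works analyzes what the rounding error of a released outcome reveals.

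Feigenbaum et al. [9] observed that an approximation can reveal more than the exact value, and that added noise repairs this. Li and Micciancio [10] exploited the phenomenon in approximate homomorphic encryption, where the required flooding is studied in [11], [12]. Mironov [13] gave a related attack on floating-point differential privacy. The standard flooding argument gives exponent $D+1$ in our setting. We improve on it whenever $N>D(t+1)$ and prove a matching lower bound for every $N>Dt$.

Several of our ingredients have precedents. In side-channel masking, a noisy sum of functions of individual shares is known to leak only through high-order moments [14], [15]. Products of characters are the standard test for local leakage from linear secret sharing [16]. Our optimal scheme is a weighted form of replicated secret sharing [17], and Lemma 5 is a quantitative form of the covering obstruction to multiplicative secret sharing [18].

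Section II gives the model and Section III derives the leakage formula. Section IV determines the optimal accuracy, Section V compares it with that of ALCC, and Section VI concludes.

## II. System Model

Fix $t\ge1$, a polynomial map $f:\mathbb C^n\to\mathbb C^{n'}$ with real coefficients and degree $D\ge1$, and $N>Dt$. The data is $x\in[-1,1]^n$, with matrices written as vectors. Norms are Euclidean. The symbols $c,C$ denote positive constants that depend only on $f,N,t$ and may change between occurrences.

**Encoding.** The shares are indexed by a finite set $Q=Q_1\sqcup\dots\sqcup Q_N$. Worker $i$ receives

$$
Y_q=a_qx+\sum_{l=1}^p g_{ql}Z_l,\qquad q\in Q_i,
$$

where the $Z_l\sim\mathcal{CN}(0,I_n)$ are independent and the coefficients $a_q\in\mathbb C$, $g_q\in\mathbb C^p$ are public. For $G\subseteq[N]$, let $Q_G=\bigcup_{i\in G}Q_i$ and $Y_G=(Y_q)_{q\in Q_G}$.

**Computation.** Worker $i$ returns $f(Y_q)+e_q$ for each $q\in Q_i$. A *rounding rule* specifies each $e_q$ as a measurable function of that worker's own shares, subject to

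$$
\|e_q\|\le\delta\|f(Y_q)\|. \tag{3}
$$

As in the accuracy analysis of [1], only a relative error bound on the returned values is assumed, and the master's arithmetic is treated as exact.

**Decoding.** The decoder consists of coefficients $c_q\in\mathbb C$ for which

$$
\sum_qc_qf(Y_q)=f(x) \tag{4}
$$

holds as a polynomial identity in $x,Z_1,\dots,Z_p$. The decoded value is

$$
F=f(x)+\sum_{i=1}^NE_i,\qquad E_i=\sum_{q\in Q_i}c_qe_q .
$$

**Release.** The master publishes $R\in\mathbb C^{n'}$, obtained from $F$ by an arbitrary Markov kernel called the *release rule*. Adding noise of any distribution and discarding low-order digits are both release rules.

A *scheme* consists of an encoder, a decoder and a release rule. It has *error at most $\varepsilon$* if $\mathbb E\|R-f(x)\|\le\varepsilon$ for every $x$ and every rounding rule. It has *leakage at most $\eta$* if, for every rounding rule, every $T\subseteq[N]$ with $|T|\le t$, and all $x,x'$:

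- the laws of $Y_T$ under $x$ and $x'$ are within total variation (TV) distance $\eta$;
- if $f(x)=f(x')$, the same holds for the laws of $(Y_T,R)$.

The first condition is the DS requirement of [1], applied to the whole input. The second says that the release does not help to distinguish inputs with the same exact outcome.

The second condition is empty for injective $f$. We call $f$ *lossy* if there are $\rho\in(0,1]$ and a segment $v(s)=v_0+sv_1$, with $\|v_1\|=1$ and $s\in[0,\rho]$, such that every $v(s)$ has two preimages in $[-1,1]^n$ at distance at least $\rho$. Two families of examples are the following.

- Every nonconstant scalar $f$ with $n\ge2$ is lossy, by the implicit function theorem at an interior point with nonzero gradient.
- A homogeneous $f$ with $f(x)=f(x')\ne0$ for some real $x\ne x'$ is lossy, by scaling this pair. This covers $f(X)=X^{\mathsf T}X$.

**Remark 1 (Batches).** The optimal exponent is the same for a batch $x_1,\dots,x_k$ in which each decoded value passes through its own release rule. For the lower bound, set $x_2=\dots=x_k=0$ and keep only the first release. For the upper bound, apply our construction to the map $(x_1,\dots,x_k)\mapsto(f(x_1),\dots,f(x_k))$. Constants then also depend on $k$.

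## III. Privacy Analysis

Two quantities govern the leakage. The first is the signal-to-noise ratio of a set $G$ of workers:

$$
\lambda(G)=\min\{\|z\|:\ a_q+g_q^{\mathsf T}z=0\text{ for all }q\in Q_G\}. \tag{5}
$$

It is the smallest change of the noise that hides a unit change of the data from $G$. We set $\lambda(G)=\infty$ if no such $z$ exists, and write $\bar\lambda=\min\{1,\lambda\}$.

The second is the scale at which a worker's rounding error enters $F$. We use two versions of it:

$$
w_i=\sum_{q\in Q_i}|c_q|\,\|g_q\|^D,\qquad \bar w_i=\sum_{q\in Q_i}|c_q|\,(1+|a_q|+\|g_q\|)^D .
$$

Call a pair $(T,A)$ of disjoint subsets of $[N]$ *admissible* if $|T|\le t$. We show that the leakage at error $\varepsilon$ is controlled from both sides by products of the form $\bar\lambda(T\cup A)\prod_{i\in A}(\delta w_i/\varepsilon)$. In effect, a coalition can recruit any further worker $i$ at the price of a factor $\delta w_i/\varepsilon$ in its advantage.

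### A. Privacy analysis with Gaussian flooding

**Lemma 1.** Let $P,P'$ be the laws of $Y_G$ under $x\neq x'$. For every measurable $\psi$,

$$
\int|\psi|\,d|P-P'|\le\sqrt2\,\min\{1,\lambda(G)\|x-x'\|\}\,\big(\|\psi\|_{L^2(P)}+\|\psi\|_{L^2(P')}\big).
$$

*Proof.* Take densities $\pi,\pi'$ with respect to a common measure. Since $|\pi-\pi'|=|\sqrt\pi-\sqrt{\pi'}|(\sqrt\pi+\sqrt{\pi'})$, the Cauchy–Schwarz inequality reduces the claim to

$$
\int(\sqrt\pi-\sqrt{\pi'})^2\le2\min\{1,\lambda(G)^2\|x-x'\|^2\}.
$$

The bound $2$ always holds. If $z$ attains (5), then replacing $x$ by $x'$ has the same effect on $Y_G$ as replacing each $Z_l$ by $Z_l-z_l(x'-x)$. This shift has norm $\mu=\lambda(G)\|x-x'\|$. For a standard complex Gaussian and its shift, the integral equals $2(1-e^{-\mu^2/4})\le2\mu^2$, and it cannot increase under a measurable map. ∎

**Theorem 2.** Let $R=F+\tau W$, where $\tau>0$ and $W\sim\mathcal{CN}(0,I_{n'})$ is independent of the shares. Then the error is at most $C(\tau+\delta\sum_i\bar w_i)$, and the leakage is at most

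$$
C\max_{(T,A)\text{ admissible}}\ \bar\lambda(T\cup A)\prod_{i\in A}\frac{\delta\bar w_i}{\tau}. \tag{6}
$$

*Proof.* By (3), $\|e_q\|\le C\delta(1+\|Y_q\|)^D$. Minkowski's inequality then gives $\|E_i\|_{L^{2N}}\le C\delta\bar w_i$ for every $x$, which proves the error bound. The first leakage condition follows from Lemma 1 and the terms of (6) with $A=\emptyset$.

Now let $f(x)=f(x')$. Subtracting $f(x)+\sum_{i\in T}E_i$ from $R$ is a bijection on the values of $(Y_T,R)$, and it is the same bijection under $x$ and $x'$. We may therefore replace $R$ by $R_0=\sum_{i\notin T}E_i+\tau W$.

Let $\gamma$ be the density of $\tau W$, and let $\nabla_e\gamma=\gamma(\cdot-e)-\gamma$. Given all the shares, $R_0$ has density

$$
\prod_{i\notin T}(I+\nabla_{E_i})\gamma=\sum_{A\subseteq[N]\setminus T}\ \prod_{i\in A}\nabla_{E_i}\gamma .
$$

Hence, for every measurable set $\mathcal S$, we have $\Pr[(Y_T,R_0)\in\mathcal S]=\sum_A\mathbb E\,\psi_A$, where

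$$
\psi_A=\int\mathbf 1_{\mathcal S}(Y_T,r)\Big(\prod_{i\in A}\nabla_{E_i}\gamma\Big)(r)\,dr .
$$

The function $\psi_A$ depends only on $Y_{T\cup A}$. A mixed difference of order $m$ is an integral of mixed directional derivatives. In unit directions, these derivatives of $\gamma$ have $L^1$ norm at most $C\tau^{-m}$ for $m\le N$. Thus $|\psi_A|\le C\prod_{i\in A}(\|E_i\|/\tau)$.

Hölder's inequality gives $\|\psi_A\|_{L^2}\le C\prod_{i\in A}(\delta\bar w_i/\tau)$ under both inputs. Applying Lemma 1 with $G=T\cup A$ and summing over $A$ proves (6). ∎

**Remark 2.** The proof uses only $\|e_q\|\le C\delta(1+\|Y_q\|)^D$. Our upper bounds therefore also cover rounding of the received shares and the usual forward error of evaluating $f$ in floating point.

### B. Privacy analysis with an arbitrary release rule

For the converse, we first check that (3) usually allows worker $i$ an error of order $\delta w_i$.

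**Lemma 3.** There is $\kappa>0$, depending only on $f$ and $N$, such that for every $x$ and $i$ the event

$$
\Omega_i=\Big\{\sum_{q\in Q_i}|c_q|\,\|f(Y_q)\|\ge\kappa w_i\Big\}
$$

has probability at least $1-1/(100N)$.

*Proof.* Choose a component of $f$ of degree $D$, and a unit vector $u$ at which its degree-$D$ part takes a value $b_0\ne0$. The share $Y_q$ has the law of $a_qx+\|g_q\|(\zeta u+Z^\perp)$, where $\zeta\sim\mathcal{CN}(0,1)$ is independent of $Z^\perp$. If $g_q\ne0$, then given $Z^\perp$ the chosen component equals

$$
b_0\|g_q\|^D\prod_{j=1}^D(\zeta-\zeta_j)
$$

for some roots $\zeta_j$. The probability that $\zeta$ lies within distance $r$ of a root is at most $Dr^2$.

Take $Dr^2=1/(200N)$ and $\kappa=|b_0|r^D/2$. Each $q$ then violates $\|f(Y_q)\|\ge2\kappa\|g_q\|^D$ with probability at most $1/(200N)$. By Markov's inequality, the violating $q$ carry more than half of the sum defining $w_i$ with probability at most $1/(100N)$. ∎

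**Theorem 4.** Let $f$ be lossy. There is a constant $C_1$ with the following property. If a scheme has leakage at most $\eta$ and error at most $\varepsilon$, where $0<\varepsilon\le\rho/(2\pi N)$, then every admissible pair satisfies

$$
\bar\lambda(T\cup A)\prod_{i\in A}\min\Big\{1,\frac{\delta w_i}{\varepsilon}\Big\}\le C_1\eta . \tag{7}
$$

*Proof.* Put $G=T\cup A$ and $m=|A|$. We may assume that $\lambda(G)>0$ and that $w_i>0$ for $i\in A$. Set

$$
H=2\pi\varepsilon,\qquad n_i=\Big\lceil\frac{H}{\kappa\delta w_i}\Big\rceil,\qquad\theta_i=\frac H{n_i}\le\kappa\delta w_i .
$$

*Step 1: an accurate release rule has a large mixed difference.* Let

$$
\phi(R)=\cos\big(\pi\operatorname{Re}\langle R-v_0,v_1\rangle/H\big),
$$

and let $g(s)$ be the expectation of $\phi(R)$ when the release rule is applied to $v(s)$. Note that $mH\le\rho$. The error bound, applied with exact arithmetic at the workers, gives

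$$
|g(jH)-(-1)^j|\le\pi\varepsilon/H=1/2\qquad(0\le j\le m).
$$

With $\Delta_\theta g(s)=g(s+\theta)-g(s)$, it follows that $|\Delta_H^mg(0)|\ge2^{m-1}$. For each $i$, the operator $\Delta_H$ is a sum of $n_i$ translates of $\Delta_{\theta_i}$. Hence some $s$ with $[s,s+\sum_i\theta_i]\subseteq[0,mH]$ satisfies

$$
\Big|\Big(\prod_{i\in A}\Delta_{\theta_i}\Big)g(s)\Big|\ge\frac{2^{m-1}}{\prod_{i\in A}n_i}. \tag{8}
$$

Fix this $s$, and fix preimages $x,x'$ of $v(s)$ with $\|x-x'\|\ge\rho$.

*Step 2: small leakage bounds all product tests.* For $i\in A$, let $B_i\subseteq\Omega_i$ be any event determined by the shares of worker $i$. Consider the rounding rule that is exact outside $B_i$ and, on $B_i$, takes

$$
e_q=\theta_iv_1\,\frac{\overline{c_q}}{|c_q|}\,\frac{\|f(Y_q)\|}{\sum_{q'\in Q_i}|c_{q'}|\,\|f(Y_{q'})\|},
$$

with $e_q=0$ if $c_q=0$. This rule obeys (3) and gives $E_i=\theta_i\mathbf 1_{B_i}v_1$.

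For $A'\subseteq A$, let the workers in $A'$ use these rules and let all others be exact. For every complex function $\psi(Y_T)$ with $|\psi|\le1$, the leakage bound applied to $\psi\,\phi(R)$ gives

$$
\Big|(\mathbb E_x-\mathbb E_{x'})\Big[\psi\,g\Big(s+\sum_{i\in A'}\theta_i\mathbf 1_{B_i}\Big)\Big]\Big|\le2\eta .
$$

Sum over $A'$ with signs $(-1)^{m-|A'|}$. The values of $g$ combine into $\prod_{i\in A}\mathbf 1_{B_i}$ times the mixed difference in (8). Therefore

$$
\Big|(\mathbb E_x-\mathbb E_{x'})\Big[\psi\prod_{i\in A}\mathbf 1_{B_i}\Big]\Big|\le4\eta\prod_{i\in A}n_i .
$$

A complex function of modulus at most one is a combination, with unimodular coefficients, of four $[0,1]$-valued functions. Each of these is an average of indicators of its level sets. Consequently,

$$
\Big|(\mathbb E_x-\mathbb E_{x'})\Big[\psi\prod_{i\in A}\psi_i\mathbf 1_{\Omega_i}\Big]\Big|\le4^{m+1}\eta\prod_{i\in A}n_i \tag{9}
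$$

whenever $|\psi_i|\le1$ and $\psi_i$ depends only on the shares of worker $i$.

*Step 3: some product test is large.* Put $\lambda=\lambda(G)$ and $\mu=\min\{1,\lambda\|x-x'\|\}$. Let $\mathbf G$ be the matrix with rows $g_q^{\mathsf T}$ and $\mathbf a$ the vector with entries $a_q$, for $q\in Q_G$.

If $\lambda<\infty$, the minimizer $z$ in (5) lies in the range of $\mathbf G^{\mathsf H}$. So there is a vector $\ell$ with $\ell^{\mathsf T}\mathbf G=-z^{\mathsf H}/\lambda$, and then $\ell^{\mathsf T}\mathbf a=\lambda$. If $\lambda=\infty$, there is $\ell$ with $\ell^{\mathsf T}\mathbf G=0$ and $\ell^{\mathsf T}\mathbf a=1$. In either case, rescaling gives

$$
\|\ell^{\mathsf T}\mathbf G\|\le1,\qquad \ell^{\mathsf T}\mathbf a\,\|x-x'\|=\mu .
$$

With $u=(x'-x)/\|x'-x\|$, define

$$
\Lambda=\sum_{q\in Q_G}\ell_q\,u^{\mathsf T}(Y_q-a_qx),\qquad\Psi=\exp(\mathrm i\operatorname{Re}\Lambda).
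$$

Under $x$, the variable $\Lambda$ is a centered complex Gaussian of variance at most one. Under $x'$, it is shifted by $\mu$. Hence

$$
|(\mathbb E_x-\mathbb E_{x'})\Psi|\ge2e^{-1/4}\sin(\mu/2)\ge0.7\mu .
$$

By Lemma 3, the complement of $\bigcap_{i\in A}\Omega_i$ has probability at most $1/100$ under either input. By Lemma 1, it contributes at most $0.2\sqrt2\,\mu<0.3\mu$ to this difference. Since $\Psi$ factors over the workers, (9) yields

$$
0.4\rho\,\bar\lambda(G)\le0.4\mu\le4^{m+1}\eta\prod_{i\in A}n_i .
$$

Finally, $n_i\le C\max\{1,\varepsilon/(\delta w_i)\}$, which proves (7). ∎

**Remark 3.** The proof uses the error bound only under exact arithmetic, where $F=f(x)$ whatever the noise is. Our lower bounds therefore extend, with $3\eta$ in place of $\eta$, to any noise law within TV distance $\eta$ of the Gaussian. This includes the truncated noise of [1] when truncation removes probability at most $\eta$.

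## IV. Accuracy Analysis

### A. Lower bound

Exact decoding implies that if $D$ sets of workers each know little, then the workers outside them must have large weight.

**Lemma 5.** Suppose that $\lambda(G_1),\dots,\lambda(G_D)$ and all $\lambda(\{i\})$ are finite. Then

$$
1\le\sum_{i\notin G_1\cup\dots\cup G_D}w_i\prod_{l=1}^D\big(\lambda(G_l)+\lambda(\{i\})\big).
$$

*Proof.* Choose $u$ at which the degree-$D$ part of $f$ is nonzero. Substitute $x=\xi_0u$ and $Z_l=\xi_lu$ in (4), and compare the terms of degree $D$. This gives

$$
\sum_qc_q(a_q\xi_0+g_q^{\mathsf T}\xi)^D=\xi_0^D .
$$

The associated symmetric multilinear forms are therefore equal. Let $z_G$ attain (5). Evaluating these forms at $(1,z_{G_1}),\dots,(1,z_{G_D})$ gives

$$
\sum_qc_q\prod_{l=1}^D(a_q+g_q^{\mathsf T}z_{G_l})=1 .
$$

The terms belonging to workers in $\bigcup_lG_l$ vanish. For $q\in Q_i$, the $l$-th factor equals $g_q^{\mathsf T}(z_{G_l}-z_{\{i\}})$, whose modulus is at most $\|g_q\|(\lambda(G_l)+\lambda(\{i\}))$. ∎

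We now alternate between Theorem 4 and Lemma 5. Workers of large weight are cheap to recruit, so sets made of them must know little. This forces the next worker to have fairly large weight as well, and the process ends in a contradiction when no worker is left.

**Theorem 6.** Let $f$ be lossy and $0<\eta<1/C_1$. Every scheme with leakage at most $\eta$ and error at most $\varepsilon$ satisfies

$$
\varepsilon\ge c\min\{1,\ \delta\,\eta^{-D-1/M}\}.
$$

The constant does not depend on the number of shares or of noise vectors.

*Proof.* We may assume $0<\varepsilon\le\rho/(2\pi N)$. Order the workers so that $w_1\ge\dots\ge w_N$, and put

$$
K=\max\{1,\ N(2C_1\eta)^D\varepsilon/\delta\}.
$$

We claim that $C_1\eta K^M\ge1$. Suppose not. We prove by induction that

$$
\delta w_i/\varepsilon\ge K^{-\varphi_i}. \tag{10}
$$

Let $0\le j\le N$, and assume (10) for all $i\le j$. Restrict an optimal partition in (2) to the indices at most $j-Dt$. This gives sets $A_1,\dots,A_D$ with

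$$
\varphi(A_l)\le M,\qquad\sum_l\varphi(A_l)=\varphi_{j+1}-1 .
$$

At most $Dt$ elements of $[j]$ remain. Split them into sets $T_1,\dots,T_D$ of size at most $t$, and put $G_l=T_l\cup A_l$. By (7) and (10),

$$
\bar\lambda(G_l)\le C_1\eta K^{\varphi(A_l)}<1,
$$

so the same bound holds for $\lambda(G_l)$. Taking $T=\{i\}$ and $A=\emptyset$ in (7) likewise gives $\lambda(\{i\})\le C_1\eta$. The sets $G_l$ cover $[j]$, so Lemma 5 yields

$$
1\le(2C_1\eta)^DK^{\varphi_{j+1}-1}\sum_{i>j}w_i .
$$

For $j<N$, the sum is at most $Nw_{j+1}$, and the definition of $K$ gives (10) for $i=j+1$. For $j=N$, the sum is empty, which is a contradiction. This proves the claim.

It follows that $K\ge(C_1\eta)^{-1/M}>1$. Hence $N(2C_1\eta)^D\varepsilon/\delta\ge(C_1\eta)^{-1/M}$, as required. ∎

### B. A scheme attaining the bound

**Theorem 7.** For every $f$ of degree $D$ and every $\sigma\ge1$, there is a scheme with $2^{O(ND)}$ shares, leakage at most $C/\sigma$, and error at most $C\delta\sigma^{D+1/M}$.

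*Proof.* Define the *cost* of $G\subseteq[N]$ and the family of cheap sets by

$$
\chi(G)=\min_{T\subseteq G,\ |T|\le t}\varphi(G\setminus T),\qquad\mathcal G=\{G:\chi(G)<M\}.
$$

We use two covering facts.

(a) *If at most $D$ sets cover $[i-1]$, their costs sum to at least $\varphi_i-1$.* After deleting at most $t$ elements from each set, all but at most $Dt$ elements of $[i-1]$ remain. Since $\varphi$ is nondecreasing, their total is at least $\sum_{l\le i-1-Dt}\varphi_l=\varphi_i-1$.

(b) *No $D$ members of $\mathcal G$ cover $[N]$.* Otherwise, after the deletions, at least $N-Dt$ indices would be split into $D$ parts, each with $\varphi$-sum less than $M$. The $l$-th smallest of these indices is at least $l$. Replacing it by $l$ for $l\le N-Dt$, and discarding the others, would contradict (2).

*Construction.* For $G\in\mathcal G$, let $s_G=\sigma^{1-\chi(G)/M}$, so that $1\le s_G\le\sigma=s_\emptyset$. For each nonempty $G\in\mathcal G$, let $U_G$ be an independent $\mathcal{CN}(0,I_n)$ vector. Define $U_\emptyset$ by

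$$
x=\sum_{G\in\mathcal G}s_GU_G .
$$

Write $f(y)=\sum_{j=0}^Df_j(y,\dots,y)$, with $f_j$ symmetric and $j$-linear. Then

$$
f(x)=\sum_{j=0}^D\ \sum_{G_1,\dots,G_j\in\mathcal G}s_{G_1}\cdots s_{G_j}\,f_j(U_{G_1},\dots,U_{G_j}). \tag{11}
$$

Each term can be obtained from evaluations of $f$. With $\omega_1,\dots,\omega_j$ ranging over the $(D+1)$-th roots of unity,

$$
f_j(U_1,\dots,U_j)=\frac1{j!\,(D+1)^j}\sum_{\omega_1,\dots,\omega_j}\frac{f(\omega_1U_1+\dots+\omega_jU_j)}{\omega_1\cdots\omega_j}. \tag{12}
$$

Assign each term of (11) to the least worker $i\notin G_1\cup\dots\cup G_j$, which exists by (b). Send that worker the arguments of $f$ in (12). Equations (11) and (12) define the decoder. The release is that of Theorem 2 with $\tau=\delta\sigma^{D+1/M}$.

*Error.* Every share has $|a_q|+\|g_q\|\le C$. The sets in a term assigned to worker $i$ cover $[i-1]$, so (a) gives

$$
\bar w_i\le C\sigma^{D-(\varphi_i-1)/M},\qquad\text{that is,}\qquad\delta\bar w_i/\tau\le C\sigma^{-\varphi_i/M}.
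$$

By Theorem 2, the error is at most $C\tau$.

*Leakage.* Let $(T,A)$ be admissible and put $G=T\cup A$. The product in (6) is at most $C\sigma^{-\chi(G)/M}$. If $G\notin\mathcal G$, this is at most $C/\sigma$. If $G=\emptyset$, then $\lambda(G)=0$.

In the remaining case, add a vector $y$ to $x$ and add $y/s_G$ to $U_G$. Every other $U_{G'}$, including $U_\emptyset$, is unchanged. No worker in $G$ is assigned a term that has $G$ among its sets, so $Y_G$ is unchanged. Hence $\lambda(G)\le1/s_G=\sigma^{-1+\chi(G)/M}$, and the corresponding term of (6) is again at most $C/\sigma$. ∎

Take $\sigma=C/\eta$, and release a constant instead whenever that gives a smaller error. Theorems 6 and 7 then show that, for lossy $f$ and all sufficiently small $\eta$, the optimal error is

$$
\Theta\big(\min\{1,\ \delta\,\eta^{-D-1/M}\}\big).
$$

### C. One share per worker

We next replace replicated sharing by a chain of Lagrange codes. Each level has one virtual worker, placed very close to the point that carries the secret, and the virtual worker's share becomes the secret of the level below. This makes the decoding coefficients of the real workers in the upper level small.

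**Theorem 8.** Let $m_1,\dots,m_L$ be positive integers, put $d_j=t+m_j-1$, and suppose $1+D\sum_jd_j\le N$. Define

$$
y_1=1,\qquad y_{j+1}=1+m_jy_j,\qquad M'=m_Ly_L .
$$

For every $f$ of degree $D$ and every $\sigma\ge1$, there is a scheme with at most one share per worker, leakage at most $C/\sigma$, and error at most $C\delta\sigma^{D+1/M'}$.

*Proof.* *Construction.* For $j\ge2$, let $h_j=\frac12\sigma^{-(y_j-1)/M'}$. Starting from $S_L=x$, define

$$
u_j(z)=S_j+\sigma\sum_{l=1}^{d_j}Z_{j,l}z^l\quad(j\ge1),\qquad S_{j-1}=u_j(h_j)\quad(j\ge2),
$$

with independent $Z_{j,l}\sim\mathcal{CN}(0,I_n)$. Level $1$ has $N_1=Dd_1+1$ workers, and level $j\ge2$ has $N_j=Dd_j$ workers. The workers of level $j$ receive the values of $u_j$ at the $N_j$-th roots of unity. Any remaining workers are idle and can be ignored.

The polynomial $f\circ u_j$ has degree at most $Dd_j$. So $f(S_1)$ is the average of the results of level $1$, and for $j\ge2$ Lagrange interpolation gives

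$$
f(S_j)=\frac{f(S_{j-1})}{1-h_j^{N_j}}-\sum_{\alpha^{N_j}=1}\frac{h_j}{N_j(\alpha-h_j)}\,f(u_j(\alpha)).
$$

This defines the decoder. A worker $i$ in level $j$ has $\bar w_i\le C\sigma^{D-(y_j-1)/M'}$. Use the release of Theorem 2 with $\tau=\delta\sigma^{D+1/M'}$. The error is at most $C\tau$, and $\delta\bar w_i/\tau\le C\sigma^{-y_j/M'}$. We call $y_j$ the *price* of a worker in level $j$.

*Leakage.* Fix an admissible pair and put $G=T\cup A$. Call level $j$ *broken* if $G$ contains more than $d_j$ of its workers, or if $G$ contains exactly $d_j$ of them, $j\ge2$, and level $j-1$ is broken.

If level $j$ is broken, the workers of $G$ in levels at most $j$ have total price at least $(d_j+1)y_j$. This is immediate in the first case. In the second it follows by induction, because $(d_{j-1}+1)y_{j-1}=(t+m_{j-1})y_{j-1}\ge y_j$.

Let $J$ be the highest broken level. If there is none, set $J=0$ and $m_0y_0=0$. For $J\ge1$, removing $T$ lowers the total price in levels at most $J$ by at most $ty_J$. So in all cases $A$ has price at least $m_Jy_J$, and the product in (6) is at most $C\sigma^{-m_Jy_J/M'}$. It remains to show that

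$$
\bar\lambda(G)\le C\sigma^{-1+m_Jy_J/M'}. \tag{13}
$$

This is trivial for $J=L$. For $J<L$, we construct scalar polynomials $p_j$ of degree at most $d_j$ that vanish at the points of $G$ in level $j$ and satisfy $p_L(0)=1$ and $p_{j-1}(0)=p_j(h_j)$. Their nonconstant coefficients, divided by $\sigma$, form a feasible $z$ in (5).

For $j>J$, in decreasing order, take $p_j(z)=p_j(0)\prod_\alpha(1-z/\alpha)$, where $\alpha$ runs over the at most $d_j$ points of $G$ in level $j$. If $J\ge1$, level $J+1$ has at most $d_{J+1}-1$ such points. In that case, include the additional factor $1-z/h_{J+1}$ in $p_{J+1}$, and take $p_j=0$ for $j\le J$. All coefficients are at most $C$ if $J=0$, and at most $C/h_{J+1}=2C\sigma^{m_Jy_J/M'}$ otherwise. This proves (13). ∎

**Corollary 9.** For suitable $m_j$ in Theorem 8, the following hold.

1. If $N\le2Dt+1$, then $M'=M=\lceil N/D\rceil-t$.
2. If $D$ and $\nu>1$ are fixed, $N=\lfloor\nu Dt\rfloor$ and $t\to\infty$, then $M'$ and $M$ are both $\Theta(t^{\lceil\nu\rceil-1})$.
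3. If $D,t$ are fixed and $N\to\infty$, then $M'$ and $M$ are both $2^{\Theta(N)}$.

*Proof.* We have $\prod_jm_j\le M'\le M<\varphi_{N+1}$, where $M'\le M$ follows from Theorems 6 and 8.

In case 1, all the numbers $\varphi_i$ appearing in (2) equal one, which gives the value of $M$. Take $L=1$ and $m_1=\lceil N/D\rceil-t$.

In case 2, take $L=\lceil\nu\rceil-1$ and $m_j=\lfloor(\nu-L)t/L\rfloor$, so that $M'=\Omega(t^L)$. For $j>Dt$, equation (1) gives $\varphi_{j+1}\le(j+1)\varphi_{j-Dt}$. Hence

$$
\varphi_{N+1}\le(N+1)^{\lfloor N/(Dt+1)\rfloor}\le(N+1)^L .
$$

In case 3, take $m_j=2$ and $L=\lfloor(N-1)/(D(t+1))\rfloor$, and note that $\varphi_{N+1}\le2^N$. ∎

## V. Comparisons with ALCC

In this section, ALCC has $k$ inputs and $N=D(k+t-1)+1$ workers. The points $\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_{k+t}$ are fixed and distinct. The encoding polynomial $u$ has degree at most $k+t-1$. It equals the data at $\beta_1,\dots,\beta_k$ and independent $\mathcal{CN}(0,\sigma^2I_n)$ vectors at the other $\beta_j$. Worker $i$ receives $Y_i=u(\alpha_i)$. Constants may now depend on $k$ and on the points.

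### A. Worst-case rounding and numerical values

**Corollary 10.** Let $f$ be lossy and $\eta$ sufficiently small. Optimized over $\sigma$ and over a separate release rule for each outcome, the error of ALCC at leakage $\eta$ is $\Theta(\min\{1,\delta\eta^{-D-1}\})$.

*Proof.* For the lower bound, set $x_2=\dots=x_k=0$, keep the first outcome, and assume $\varepsilon\le\rho/(2\pi N)$. Since the points are distinct, all $a_i$, $g_i$ and $c_i$ are nonzero. Thus $\lambda(\{i\})\ge c/\sigma$ and $w_i\ge c\sigma^D$, and (7) gives $\sigma\ge c/\eta$.

Any $t+1$ workers have $\lambda=\infty$, because a polynomial of degree at most $k+t-1$ that vanishes at their points and at $\beta_2,\dots,\beta_k$ is zero. Applying (7) with $|T|=t$ and $|A|=1$ gives $\varepsilon\ge c\delta\sigma^D/\eta$.

For the upper bound, take $\sigma=C/\eta$ and add Gaussian noise of scale $\tau=\delta\sigma^{D+1}$ to every outcome. The expected rounding error is at most $C\delta\sigma^D$, so removing it changes the joint law of the shares and the releases by at most $C/\sigma$ in TV distance. The shares of $T$ themselves leak at most $C/\sigma$. Releasing constants instead gives error $O(1)$. ∎

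Table I lists some values of $M$ from (2). For example, a lossy quadratic with $t=1$ costs $3$ bits of precision per bit of privacy under ALCC. With seven workers the optimum is $2.25$ bits. Theorem 8 attains this for a single input with $(m_1,m_2)=(1,2)$.

**Table I.** Values of $M$. The optimal exponent is $D+1/M$.

| $(D,t)$ | $N=3$ | $4$ | $5$ | $6$ | $7$ | $8$ | $9$ | $10$ |
|---|---|---|---|---|---|---|---|---|
| $(1,1)$ | 2 | 4 | 7 | 12 | 20 | 33 | 54 | 88 |
| $(2,1)$ | 1 | 1 | 2 | 3 | 4 | 6 | 9 | 14 |
| $(2,2)$ | – | – | 1 | 1 | 2 | 2 | 3 | 4 |
| $(3,1)$ | – | 1 | 1 | 1 | 2 | 2 | 3 | 5 |

### B. Rounding to nearest

The rounding rules in Theorem 4 were chosen adversarially. For ALCC, honest rounding already leaks. A coalition that guesses the data can recompute every share and every rounding error, and compare the result with the release. We prove this for the one-column case of the Gram matrix task in [1].

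**Theorem 11.** Let $f(y)=y^{\mathsf T}y$ with $n\ge2$. Suppose that each ALCC worker rounds the real and imaginary parts of $f(Y_i)$ to the nearest number with a $b$-bit significand and unbounded exponent, and put $\delta=2^{-b}$. Let the first outcome be released as $R=F+W$, where $W$ is independent noise whose law does not depend on the data and $\mathbb E|W|\le\varepsilon$, with $\varepsilon>0$.

Let the first input be one of two distinct standard basis vectors $x,x'$, and let all other inputs be zero. For every $\sigma\ge1$ there is $b_0(\sigma)$ such that, for $b\ge b_0(\sigma)$ and $|T|=t$, the two laws of $(Y_T,R)$ have TV distance at least

$$
c\max\big\{1/\sigma,\ \min\{1,\delta\sigma^2/\varepsilon\}\big\}.
$$

In particular, the distance is at least $c$ when $W=0$.

*Proof.* Let $d$ be this distance, and let $P,P'$ be the two laws of $Y_T$. A single share is Gaussian with standard deviation $\Theta(\sigma)$, and its mean changes by a nonzero constant. Hence $d\ge\mathrm{TV}(P,P')\ge c/\sigma$.

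*Reduction to a difference of errors.* The data and $Y_T$ determine $u$, and $P$ is a nondegenerate Gaussian. For $i\notin T$, the share equals

$$
Y_i=\tilde a_ix+L_i(Y_T)\quad\text{or}\quad Y_i'=\tilde a_ix'+L_i(Y_T),
$$

according to the input. Here $\tilde a_i\ne0$, and $L_i$ is a nonzero scalar linear combination of the shares in $T$. Write $r(\cdot)$ for the rounding error. For a given value of $Y_T$, the two decoded values differ by

$$
V=\sum_{i\notin T}c_i\big(r(f(Y_i))-r(f(Y_i'))\big).
$$

Replacing $P'$ by $P$ changes the second law by at most $d$. Therefore $\mathbb E_P\,\mathrm{TV}(W,W+V)\le2d$, where $V$ is held fixed inside the TV distance.

By Markov's inequality, a shift of modulus at least $8\varepsilon$ changes the law of $W$ by at least $1/2$. The triangle inequality over $\lceil8\varepsilon/|V|\rceil$ shifts by $V$ then gives

$$
\mathrm{TV}(W,W+V)\ge\tfrac14\min\{1,|V|/(8\varepsilon)\}.
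$$

It remains to show that $P(|V|\ge c\delta\sigma^2)\ge c$.

*No two results are affinely related.* The functions $f(Y_i)$ and $f(Y_i')$, for $i\notin T$, are nonconstant holomorphic polynomials in $Y_T$. Suppose that

$$
\mu f(\tilde a_i\xi+L_i)-\mu'f(\tilde a_j\xi'+L_j)
$$

is constant, with $\xi,\xi'\in\{x,x'\}$ and $\mu,\mu'\ne0$. The quadratic terms give $L_j=\zeta L_i$ and $\mu=\mu'\zeta^2$ for some $\zeta\ne0$. The linear terms give $\zeta\tilde a_i\xi=\tilde a_j\xi'$.

Thus $\xi=\xi'$, and $p(\alpha_j)=\zeta p(\alpha_i)$ for every scalar polynomial $p$ of degree at most $k+t-1$ that vanishes at $\beta_2,\dots,\beta_k$. Taking $p(z)=(z-\alpha_i)\prod_{l=2}^k(z-\beta_l)$ shows that $i=j$.

A holomorphic polynomial with constant real part is constant. So if $p_1,p_2$ are two different members of the list of real and imaginary parts of these results, no nontrivial real combination of $p_1,p_2$ is constant. Every such combination therefore has a density under $P$.

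*The errors decorrelate.* For real $p\ne0$, let $U(p)$ be the power of two with $|p|<U(p)\le2|p|$. Apart from ties,

$$
r(p)=\delta\,U(p)\,\mathrm{saw}\big(p/(\delta U(p))\big),
$$

where $\mathrm{saw}(s)$ is the nearest integer to $s$ minus $s$.

Condition on the values of $U(p_1)$ and $U(p_2)$. By the Riemann–Lebesgue lemma and Weyl's criterion, the two arguments of $\mathrm{saw}$ converge jointly to the uniform law modulo one as $b\to\infty$. Summing over these values by dominated convergence gives

$$
\delta^{-2}\,\mathbb E\,r(p_1)r(p_2)\to0,\qquad\delta^{-2}\,\mathbb E\,r(p_1)^2\to\tfrac1{12}\mathbb E\,U(p_1)^2\ge\tfrac1{12}\mathbb E\,p_1^2 .
$$

Lemma 3 implies $\mathbb E|f(Y_i)|^2\ge c\sigma^4$, so $\mathbb E|V|^2\ge c\delta^2\sigma^4$ for large $b$. The bound $|r(p)|\le\delta|p|$ gives $\mathbb E|V|^4\le C\delta^4\sigma^8$. The Paley–Zygmund inequality now yields $P(|V|\ge c\delta\sigma^2)\ge c$. ∎

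## VI. Conclusion

Once the outcome is released, no linear Gaussian scheme retains the exponent $D$ of ALCC for a lossy polynomial under worst-case rounding. The best possible exponent is $D+1/M$. It equals $D+1$ for $Dt<N\le D(t+1)$ and approaches $D$ exponentially fast as workers are added.

Several questions remain. We have not optimized the dependence of the constants on $N$ and on the dimensions, which matters at practical word lengths. With one share per worker and $N>2Dt+1$, we do not know the exact exponent in general, nor how it depends on the batch size. The optimal exponent under round-to-nearest arithmetic may be smaller than the worst-case one for schemes other than ALCC. Stragglers raise a further difficulty, since the optimal scheme gives the workers unequal roles.
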